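\documentclass[11pt]{article}
\usepackage[letterpaper,margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{architecture}{Architecture}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bs}{\mathbf{s}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\bff}{\mathbf{f}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bW}{\mathbf{W}}
\newcommand{\bN}{\mathbf{N}}

\title{From a Likelihood Ratio to the Gaussian Process Limit of Shallow Bayesian Neural Networks: An Elementary Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

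\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof that a Bayesian neural network (BNN) with one hidden layer converges to a Gaussian process (GP) as its width grows. The setting is that of Araújo and Gonçalves: the weights need not be Gaussian, the activation need not be continuous, and no moment beyond the second is assumed. We add Gaussian observation noise and replace the hidden units one at a time, as in Lindeberg's method. The cost of a replacement follows from one exact identity for the Gaussian likelihood ratio. The proof quotes no central limit theorem or law of large numbers, uses no characteristic function, and takes no derivative. We also show that our two conditions on the output layer are necessary, so the proof covers every nondegenerate prior in this model for which the conclusion is true.
\end{abstract}

\section{Introduction}

Gaussian processes are widely used as tractable substitutes for wide Bayesian neural networks. The substitution rests on a limit theorem: when the output weights have variance inversely proportional to the width, the prior over functions becomes Gaussian \citep{neal1996,williams1997}. \citet[Theorem~2.1]{araujo2026} state this theorem for independent, centered priors of finite variance, and base on it a family of mixed kernels and a scalable inference procedure.

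Their proof, like Neal's, applies the central limit theorem (CLT) to the sum over hidden units. That citation carries all of the difficulty, since for a constant activation the statement is itself the classical CLT. A complete proof therefore has to contain a proof of the CLT, and it is complete proofs that we compare.

This paper gives such a proof in about a page. Its starting point is the noise that is already present in the regression model. Under Gaussian noise, the effect of one hidden unit is to multiply the density of the responses by an explicit likelihood ratio. First, we compute exactly the mean squared distance from this ratio to a quadratic polynomial. Second, since the mean of a quadratic polynomial depends only on two moments, we exchange each unit for a Gaussian vector and then let the noise vanish. Finally, we show that the hypotheses cannot be weakened, and note that the same argument gives convergence of the responses in total variation.

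Section~\ref{sec:related} discusses earlier proofs and the ideas we borrow. Section~\ref{sec:limit} presents the model and the theorem. Section~\ref{sec:scope} treats sharpness and consequences, and Section~\ref{sec:conclusion} concludes. Complete proofs are in Appendix~\ref{apx}.

\subsection{Background and Related Work}\label{sec:related}

When the output weights are Gaussian, the network is Gaussian given its hidden layer, and the law of large numbers identifies the limit \citep{pleiss2021,hanin2023}. This argument is short, but it does not reach other priors. \citet{hanin2023} extends it by exchanging the weights for Gaussian ones, assuming that all moments are finite. \citet{giovagnini2026} make the exchange quantitative under third moments and smooth bounded activations, and exploit the smoothing provided by Gaussian biases. These two papers address the harder case of deep networks.

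Under second moments alone, the simplest proof we know is Neal's reduction followed by a proof of the multivariate CLT. The Fourier proof of the CLT relies on Lévy's continuity theorem, which is usually derived from a compactness argument and Fourier uniqueness. The replacement proof of \citet{lindeberg1922}, streamlined by \citet{trotter1959} and \citet{chin2022}, is more elementary. In its usual form it reduces to smooth test functions, applies Taylor's theorem and splits the remainder at a small threshold. For several inputs it also needs the multivariate Taylor formula or the Cramér--Wold device. \citet{chin2026} avoids both characteristic functions and Taylor's theorem by developing properties of the $2$-Wasserstein metric.

The ingredients of our proof are known. The replacement scheme is Lindeberg's. Comparing laws after a convolution is classical \citep{rachev1989}, and a CLT in smoothed total variation appears in \citet[Section~2.4]{polyanskiy2016}. The closest argument is that of \citet{zhai2018}, who carries out the replacement by comparing densities, using Talagrand's transportation inequality and bounded summands. Our quadratic polynomial consists of the first three terms of the Hermite expansion of the Gaussian likelihood ratio, a standard tool in moment matching \citep[Lemma~9]{wu2020}. A bound like that of Lemma~\ref{lem:shift} also follows from derivative estimates for Gaussian smoothing, such as those in \citet[Section~4.2]{raic2018}.

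Our contribution is the way these pieces are combined. We stop the expansion at degree two and compute its error for a fixed shift, before averaging over the prior. This one scalar calculation takes the place of the smooth test functions and their Taylor remainders. It is the same for any number of inputs, and it requires neither bounded summands nor an invertible covariance matrix.

\section{Infinite-width limit through observation noise}\label{sec:limit}

\subsection{Model: one hidden layer with general priors}

The theorem concerns each output coordinate separately, so we omit the output index.

\begin{architecture}[Shallow BNN]\label{arch}
Let $h:\R\to\R$ be Borel measurable. The network of width $H$ is
\[
f_H(\bx)=b+\sum_{j=1}^H v_j\,h(a_j+\bu_j^\top\bx),
\qquad \bx\in\mathcal X\subseteq\R^I,
\]
where $b$, the weights $v_j$ and the pairs $(a_j,\bu_j)$ are mutually independent. The pairs have a common law. Neither this law nor that of $b$ depends on $H$. The output layer satisfies
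\[
\E[b]=\E[v_j]=0,\qquad \E[b^2]=\sigma_b^2,\qquad \E[v_j^2]=\sigma_v^2/H,
\]
with constants $\sigma_b\ge0$ and $\sigma_v>0$. The law of $v_j$ may depend on both $j$ and $H$.
\end{architecture}

\subsection{Limiting kernel}

Write $Z=a_1+\bu_1^\top\bx$ and $Z'=a_1+\bu_1^\top\bx'$. We assume throughout that $\E[h(Z)^2]<\infty$ for every $\bx$. This is equivalent to $\mathrm{Var}(f_H(\bx))<\infty$, because a sum of independent variables is square integrable exactly when each term is. The kernel
\begin{equation}\label{eq:kernel}
K(\bx,\bx')=\sigma_b^2+\sigma_v^2\,\E[h(Z)h(Z')]
\end{equation}
is then finite.

\subsection{Conditions on the output layer}

Put $\psi(r)=\min(r^2,r^3)$ for $r\ge0$. We use two conditions:
\begin{gather}
b\sim\mathcal N(0,\sigma_b^2),\tag{B}\label{B}\\
\lambda_H:=\sum_{j=1}^H\E\,\psi(|v_j|)\longrightarrow0\quad\text{as }H\to\infty.\tag{L}\label{L}
\end{gather}
The second is a form of Lindeberg's condition. It is automatic under the usual scaling, in which $\sqrt H\,v_j$ has the law of a fixed centered variable $v^*$ with variance $\sigma_v^2$. Indeed, dominated convergence gives
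\begin{equation}\label{eq:iid}
\lambda_H=\E\bigl[(v^*)^2\min(1,|v^*|/\sqrt H)\bigr]\longrightarrow0 .
\end{equation}

\citet{araujo2026} do not list these conditions in their theorem, but their model has a Gaussian output bias and their proof uses the usual scaling. Without the conditions the statement is false. The need for \eqref{B} was pointed out by \citet[Section~1.4]{hanin2023}. For \eqref{L}, take $h\equiv1$ and $b=0$, and let $v_j$ equal $\pm1$ with probability $1/(2H)$ each and $0$ otherwise. The output has variance one and is integer valued, so it cannot converge to $\mathcal N(0,1)$. Proposition~\ref{prop:sharp} shows that imposing \eqref{B} and \eqref{L} loses no generality.

\subsection{Convergence theorem}

\begin{theorem}[GP limit of a shallow BNN]\label{thm:main}
In Architecture~\ref{arch}, suppose that $\E[h(Z)^2]<\infty$ for every input and that \eqref{B} and \eqref{L} hold. Then, as $H\to\infty$, the finite-dimensional distributions of $f_H$ converge to those of $\mathcal{GP}(0,K)$, with $K$ as in \eqref{eq:kernel}.
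\end{theorem}

\paragraph{Proof sketch.}
Shifting a standard Gaussian vector $\bN$ by a vector $\bs$ of length $r$ multiplies its density by $L=e^{T-r^2/2}$, where $T=\bs^\top\bN$. The expression $Q=1+T+(T^2-r^2)/2$ is quadratic in $\bs$, and
\[
\E[(L-Q)^2]=e^{r^2}-1-r^2-r^4/2 .
\]
Thus, in the presence of noise, a hidden unit acts only through its first two moments, up to an error of order $\psi(r)$. We exchange each unit for a Gaussian vector with the same two moments. The total error tends to zero by \eqref{L}, and the noise can be taken arbitrarily small. Appendices~\ref{apx:shift} and~\ref{apx:main} contain the whole proof.

\section{Sharpness and consequences}\label{sec:scope}

\subsection{Necessity of the conditions}

The next result is not used to prove Theorem~\ref{thm:main}. Its role is to confirm that the theorem has been stated at full strength. If $\E[h(Z)^2]=0$ for every input, then $f_H(\bx)=b$ almost surely and there is no limit to take, so we set that case aside.

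\begin{proposition}[Necessity]\label{prop:sharp}
In Architecture~\ref{arch}, suppose that $0<\E[h(Z)^2]<\infty$ at some input $\bx$, and that $f_H(\bx)$ converges in law to $\mathcal N(0,K(\bx,\bx))$. Then \eqref{B} and \eqref{L} hold.
\end{proposition}

\paragraph{Proof idea.}
Cramér's decomposition theorem forces the bias to be Gaussian, and Feller's converse to the CLT then gives \eqref{L}. See Appendix~\ref{apx:sharp}.

\subsection{Noisy responses and mixed activations}

Let $\mathbf y$ be the vector of responses at $n$ inputs, observed with independent $\mathcal N(0,\sigma_\epsilon^2)$ errors, where $\sigma_\epsilon>0$. Let $\mathbf K$ be the kernel matrix at these inputs. Inequality \eqref{eq:swap} below holds for all Borel functions bounded by one. Taking $\sigma=\sigma_\epsilon$ there shows that the law of $\mathbf y$ converges in total variation to $\mathcal N(\mathbf 0,\mathbf K+\sigma_\epsilon^2\mathbf I)$, the law that defines the GP marginal likelihood.

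The proof also applies to the additive mixture of activations in \citet[Proposition~3.1]{araujo2026}. There the contributions of the hidden units are independent, and each is distributed as $H^{-1/2}$ times a fixed centered, square integrable vector. Steps 1 and 3 of Appendix~\ref{apx:main} are unchanged, and the calculation \eqref{eq:iid}, applied to the norm of that vector, controls the non-Gaussian terms in Step 2.

\section{Conclusion}\label{sec:conclusion}

The GP limit of a shallow BNN follows from one Gaussian identity, a telescoping sum and dominated convergence. The argument needs only second moments, treats all inputs at once, and works under necessary and sufficient conditions on the output layer.

The simplification has limits. A reader who accepts the multivariate CLT as given will still find Neal's reduction shorter. Among complete proofs, ours keeps Lindeberg's scheme, and what it saves over that method is the differential calculus. It also says nothing about convergence in function spaces.

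A natural next question is whether the same calculation shortens the proofs for deep networks, where the units of a layer are only conditionally independent.

\begin{thebibliography}{99}\small

\bibitem[Araújo and Gonçalves(2026)]{araujo2026}
G.~A. de Araújo and F.~B. Gonçalves. From shallow Bayesian neural networks to Gaussian processes: general convergence, identifiability and scalable inference. arXiv:2602.22492, 2026.

\bibitem[Chin(2022)]{chin2022}
C.~W. Chin. A short and elementary proof of the central limit theorem by individual swapping. \emph{Amer. Math. Monthly} 129, 2022. arXiv:2106.00871.

\bibitem[Chin(2026)]{chin2026}
C.~W. Chin. A proof of the central limit theorem using the 2-Wasserstein metric. \emph{Enseign. Math.} 72:147--159, 2026.

\bibitem[Cramér(1936)]{cramer1936}
H.~Cramér. Über eine Eigenschaft der normalen Verteilungsfunktion. \emph{Math. Z.} 41:405--414, 1936.

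\bibitem[Giovagnini et~al.(2026)]{giovagnini2026}
F.~Giovagnini, S.~Kotitsas and M.~Romito. Universality in deep neural networks: an approach via the Lindeberg exchange principle. arXiv:2605.02771, 2026.

\bibitem[Hanin(2023)]{hanin2023}
B.~Hanin. Random neural networks in the infinite width limit as Gaussian processes. \emph{Ann. Appl. Probab.} 33, 2023. arXiv:2107.01562.

\bibitem[Kallenberg(2002)]{kallenberg2002}
O.~Kallenberg. \emph{Foundations of Modern Probability}. 2nd ed., Springer, 2002.

\bibitem[Lindeberg(1922)]{lindeberg1922}
J.~W. Lindeberg. Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung. \emph{Math. Z.} 15:211--225, 1922.

\bibitem[Neal(1996)]{neal1996}
R.~M. Neal. \emph{Bayesian Learning for Neural Networks}. Springer, 1996.

\bibitem[Pleiss and Cunningham(2021)]{pleiss2021}
G.~Pleiss and J.~P. Cunningham. The limitations of large width in neural networks: a deep Gaussian process perspective. \emph{NeurIPS}, 2021. arXiv:2106.06529.

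\bibitem[Polyanskiy and Wu(2016)]{polyanskiy2016}
Y.~Polyanskiy and Y.~Wu. Dissipation of information in channels with input constraints. \emph{IEEE Trans. Inform. Theory} 62, 2016. arXiv:1405.3629.

\bibitem[Rachev and Yukich(1989)]{rachev1989}
S.~T. Rachev and J.~E. Yukich. Rates for the CLT via new ideal metrics. \emph{Ann. Probab.} 17:775--788, 1989.

\bibitem[Rai\v{c}(2018)]{raic2018}
M.~Rai\v{c}. A multivariate central limit theorem for Lipschitz and smooth test functions. arXiv:1812.08268, 2018.

\bibitem[Trotter(1959)]{trotter1959}
H.~F. Trotter. An elementary proof of the central limit theorem. \emph{Arch. Math.} 10:226--234, 1959.

\bibitem[van~der Vaart(1998)]{vaart1998}
A.~W. van~der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.

\bibitem[Williams(1997)]{williams1997}
C.~K.~I. Williams. Computing with infinite networks. \emph{Advances in Neural Information Processing Systems} 9, 1997.

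\bibitem[Wu and Yang(2020)]{wu2020}
Y.~Wu and P.~Yang. Optimal estimation of Gaussian mixtures via denoised method of moments. \emph{Ann. Statist.} 48, 2020. arXiv:1807.07237.

\bibitem[Zhai(2018)]{zhai2018}
A.~Zhai. A high-dimensional CLT in $\mathcal W_2$ distance with near optimal convergence rate. \emph{Probab. Theory Related Fields} 170, 2018. arXiv:1602.05565.

\end{thebibliography}

\appendix

\section{Proofs and technical details}\label{apx}

We use the standard description of convergence in law in $\R^n$: it means convergence of the expectations of all bounded Lipschitz functions \citep[Lemma~2.2]{vaart1998}.

\subsection{The likelihood ratio of a Gaussian shift}\label{apx:shift}

\begin{lemma}[A shift acts almost quadratically]\label{lem:shift}
Let $\bN\sim\mathcal N(\mathbf 0,\mathbf I_n)$ and let $g:\R^n\to[-1,1]$ be Borel. There is a polynomial $q$ of degree at most two such that
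\[
\bigl|\E\,g(\bN+\bs)-q(\bs)\bigr|\le3\,\psi(\|\bs\|)\qquad\text{for all }\bs\in\R^n .
\]
\end{lemma}

\begin{proof}
Put $r=\|\bs\|$ and $T=\bs^\top\bN\sim\mathcal N(0,r^2)$, and define
\[
L=e^{T-r^2/2},\qquad Q=1+T+\tfrac12(T^2-r^2),\qquad q(\bs)=\E[g(\bN)Q].
\]
Then $q$ is a polynomial in $\bs$ of degree at most two. Since $L$ is the ratio of the density of $\bN+\bs$ to that of $\bN$, we have $\E\,g(\bN+\bs)=\E[g(\bN)L]$. It therefore suffices to bound $\E|L-Q|$.

Weighting by $L$ replaces $\bN$ by $\bN+\bs$, and hence $T$ by $T+r^2$. Together with $\E[T^4]=3r^4$, this gives
\[
\E[L]=1,\qquad \E[L^2]=e^{r^2},\qquad \E[LQ]=\E[Q^2]=1+r^2+r^4/2 .
\]
If $r\le1$, then $\E[(L-Q)^2]=e^{r^2}-1-r^2-r^4/2\le r^6$, so $\E|L-Q|\le r^3$. If $r\ge1$, then $\E|L-Q|\le\E[L]+\E[Q^2]^{1/2}\le2+r^2\le3r^2$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{apx:main}

\paragraph{Step 0 (notation).}
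Fix inputs $\bx_1,\dots,\bx_n$. Let $\bh_j=\bigl(h(a_j+\bu_j^\top\bx_p)\bigr)_{p\le n}$ and $\mathbf C=\E[\bh_1\bh_1^\top]$. The vectors $\bX_j=v_j\bh_j$ are independent and centered, with covariance $\sigma_v^2\mathbf C/H$. Take $\bG_1,\dots,\bG_H\sim\mathcal N(\mathbf 0,\sigma_v^2\mathbf C/H)$ and $\bN\sim\mathcal N(\mathbf 0,\mathbf I_n)$, independent of each other and of the network, and set
\[
\bff=b\mathbf 1+\sum_{j=1}^H\bX_j,\qquad \bff^\circ=b\mathbf 1+\sum_{j=1}^H\bG_j .
\]
Then $\bff=(f_H(\bx_p))_{p\le n}$. By \eqref{B}, for every $H$ the vector $\bff^\circ$ is centered Gaussian with covariance $\sigma_b^2\mathbf 1\mathbf 1^\top+\sigma_v^2\mathbf C$, which is the claimed limit.

\paragraph{Step 1 (add noise and exchange the units).}
Fix $\sigma>0$ and a Borel function $\varphi:\R^n\to[-1,1]$. The vector
\[
\bW_j=b\mathbf 1+\sum_{\ell<j}\bX_\ell+\sum_{\ell>j}\bG_\ell
\]
is independent of $(\bX_j,\bG_j,\bN)$. Apply Lemma~\ref{lem:shift} to $g(\mathbf z)=\E\,\varphi(\bW_j+\sigma\mathbf z)$, and average over $\bs=\bX_j/\sigma$ and over $\bs=\bG_j/\sigma$. These two vectors have the same mean and covariance, so $\E\,q(\bX_j/\sigma)=\E\,q(\bG_j/\sigma)$. Hence
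\[
\bigl|\E\,\varphi(\bW_j+\bX_j+\sigma\bN)-\E\,\varphi(\bW_j+\bG_j+\sigma\bN)\bigr|
\le3\,\E\,\psi(\|\bX_j\|/\sigma)+3\,\E\,\psi(\|\bG_j\|/\sigma).
\]
We have $\bW_1+\bG_1=\bff^\circ$, $\bW_H+\bX_H=\bff$, and $\bW_j+\bX_j=\bW_{j+1}+\bG_{j+1}$ for $j<H$. The differences therefore telescope:
\begin{equation}\label{eq:swap}
\bigl|\E\,\varphi(\bff+\sigma\bN)-\E\,\varphi(\bff^\circ+\sigma\bN)\bigr|
\le\Delta_H(\sigma):=3\sum_{j=1}^H\E\bigl[\psi(\|\bX_j\|/\sigma)+\psi(\|\bG_j\|/\sigma)\bigr].
\end{equation}

\paragraph{Step 2 (the error vanishes).}
The Gaussian terms of the sum add up to at most $H\sigma^{-3}\E\|\bG_1\|^3=O(H^{-1/2})$. For the others, note that $\psi(tr)\le t^2r^2$ and $\psi(tr)\le(t^2+t^3)\psi(r)$ for all $t,r\ge0$. Each $\|\bh_j\|/\sigma$ is independent of $v_j$ and has the law of $R=\|\bh_1\|/\sigma$. Integrating first over the weights, we obtain
\[
\sum_{j=1}^H\E\,\psi(\|\bX_j\|/\sigma)\le\E\min\bigl\{\sigma_v^2R^2,\ (R^2+R^3)\lambda_H\bigr\}.
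\]
Since $\E[R^2]<\infty$ and $\lambda_H\to0$, the right side tends to zero by dominated convergence. Thus $\Delta_H(\sigma)\to0$ for each $\sigma>0$.

\paragraph{Step 3 (remove the noise).}
Let $\varphi$ be bounded and Lipschitz. After multiplying it by a constant, we may assume that $|\varphi|\le1$ and that its Lipschitz constant is at most one. Then \eqref{eq:swap} gives
\[
\bigl|\E\,\varphi(\bff)-\E\,\varphi(\bff^\circ)\bigr|\le\Delta_H(\sigma)+2\sigma\,\E\|\bN\| .
\]
Letting $H\to\infty$ and then $\sigma\to0$ proves the theorem. \qed

\subsection{Proof of Proposition~\ref{prop:sharp}}\label{apx:sharp}

This converse uses two classical results.
\begin{itemize}
\item \emph{Cramér's theorem} \citep{cramer1936}. If the sum of two independent real random variables is Gaussian, then each is Gaussian, possibly with variance zero.
\item \emph{Feller's theorem} \citep[Chapter~5]{kallenberg2002}. For each $H$, let $\xi_{H1},\dots,\xi_{HH}$ be independent and centered, with variances summing to a fixed $\tau^2>0$. If $\max_j\E[\xi_{Hj}^2]\to0$ and $\sum_j\xi_{Hj}$ converges in law to $\mathcal N(0,\tau^2)$, then $\sum_j\E[\xi_{Hj}^2;\,|\xi_{Hj}|>\eta]\to0$ for every $\eta>0$.
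\end{itemize}

\paragraph{Step 1 (the bias).}
Put $Y_j=h(a_j+\bu_j^\top\bx)$ and $S_H=\sum_jv_jY_j$. Each $S_H$ is centered with variance $\tau^2=\sigma_v^2\E[Y_1^2]>0$, so the sequence is tight. Let $S$ be a subsequential limit in law, taken independent of $b$. Then $b+S\sim\mathcal N(0,\sigma_b^2+\tau^2)$. By Cramér's theorem both terms are Gaussian. This proves \eqref{B} and forces $S\sim\mathcal N(0,\tau^2)$. Since the subsequential limit was arbitrary, $S_H$ converges in law to $\mathcal N(0,\tau^2)$.

\paragraph{Step 2 (the weights).}
Choose $\kappa>0$ with $c=\mathbb P(|Y_1|>\kappa)>0$. Each $v_jY_j$ has variance $\tau^2/H$, so for every $\delta>0$ independence and Feller's theorem give
\[
c\,\kappa^2\sum_{j=1}^H\E[v_j^2;\,|v_j|>\delta]\le\sum_{j=1}^H\E[v_j^2Y_j^2;\,|v_jY_j|>\kappa\delta]\longrightarrow0 .
\]
Moreover, $\lambda_H\le\delta\sigma_v^2+\sum_j\E[v_j^2;\,|v_j|>\delta]$. Letting $H\to\infty$ and then $\delta\to0$ proves \eqref{L}. \qed

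\end{document}
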